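\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,booktabs,natbib,hyperref}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{Modified Treatment Policies Under Fixed Effects:\\ A Logarithmic Law for the Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modified treatment policies (MTPs) alter the dose that a subject would naturally have received, for instance by adding $\delta$ to it. \citet{shahn2025} proposed Structural Nested Mean Models for time-varying MTPs under parallel trends, so as to tolerate some unmeasured confounding. We ask what the resulting estimators converge to in the fixed effects model that usually motivates parallel trends. They behave as if the policy were applied many times in each period. After $k$ periods, a shift by $\delta$ is evaluated as a shift by $(c+o(1))\log k$. The constant $c$ solves an explicit equation, equals $\delta$ when the treatment shocks are normal, and is the same for a broad class of fixed effect distributions, however small their variance. For discrete doses, an arbitrary policy begun after $m$ periods is evaluated as its $(1+N)$-fold iterate, with $N$ approximately Poisson of mean $\log(k/m)$. Estimators based on exchangeability have the same limits, even when no unmeasured variable directly affects both treatment and outcome. Under monotonicity assumptions the limit is an upper bound on the true effect, and we pair it with an identified lower bound.
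\end{abstract}

\section{Introduction}
Many interventions are best described as changes to what would otherwise have happened, such as `prescribe 20\% less than usual' or `step the dose down by one level'. These are called modified treatment policies (MTPs), and methods for estimating their effects are now well developed \citep{robins2004,haneuse2013,young2014,diaz2023}. When an MTP is sustained over time, its effect depends on how later natural doses respond to earlier modifications.

That response is confounded if successive doses share an unmeasured cause. \citet{rr2013} and \citet{young2014} showed that the extended g-formula can then fail, and \citet{diaz2023,diaz2026} exclude such causes by assuming strong sequential randomization. Parallel trends assumptions are designed for persistent unmeasured differences between subjects. They identify effects of regimes that ignore the natural dose \citep{shahn2022,dukes2026}, and \citet{shahn2025} extended them to Structural Nested Mean Models (SNMMs) for MTPs. This raises the question of what that extension estimates when subjects differ by a fixed effect. We show that the one step effects are correct but the lasting effects are not, and we determine the error. Earlier work establishes that identification can fail. To our knowledge, the size of the failure, its growth with follow-up, and its insensitivity to the strength of the fixed effect are new.

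The mechanism is the old confusion between heterogeneity and state dependence \citep{feller1943,heckman1981}. The identification formula treats modified doses as evidence about the subject, revises its view of the subject, and then modifies the doses of the revised subject. It is thus a predictive resampling scheme \citep{fong2023} with distorted draws. Related feedback appears in work on biased predictive recursions \citep{frazier2026} and misspecified learning \citep{esponda2021}. For a Dirichlet fixed effect the scheme is a generalized P\'olya urn, and it is known that the $t$th draw from such an urn follows the replacement chain run for about $\log t$ steps \citep{bt2017,mm2017}. We borrow that idea for discrete doses and remove the need for conjugacy. For continuous doses there need be no finite dimensional sufficient statistic, and we use a barrier argument.

Section \ref{sec:notation} sets out the model and represents the limit of the estimators. Section \ref{sec:shift} treats shifts of a continuous dose, and Section \ref{sec:discrete} treats arbitrary policies for discrete doses. Section \ref{sec:bounds} gives bounds that remain valid under fixed effects. Section \ref{sec:num} shows the size of the bias at short horizons, and Section \ref{sec:disc} concludes.

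\section{Notation, MTPs, and the Fixed Effects Model}\label{sec:notation}
At times $t=0,1,\ldots$ we observe covariates $Z_t$, an outcome $Y_t$, and a dose $A_t$, in that order. Overbars denote histories and underbars denote futures. The analyst adjusts for $H_t=(\bar L_t,\bar A_{t-1})$, where $L_t$ is any function of $(\bar Z_t,\bar Y_{t-1},\bar A_{t-1})$. \citet{shahn2025} takes $L_t=(Z_t,Y_{t-1})$. An MTP $g$ replaces the natural dose $a$ at time $t$ by $g_t(a)$, and a superscript $+$ marks the dose received. The blip functions and the overall effect are
\[
\gamma_{tk}(h,a)=E[Y_k(\bar A_t,\underline g)-Y_k(\bar A_{t-1},\underline g)\mid H_t=h,A_t=a],
\qquad \tau_k=E[Y_k(g)-Y_k].
\]

The MTP parallel trends assumption concerns mean future outcome trends under `dose $g_t(a)$ at time $t$, then $g$'. It equates these trends between subjects with $(H_t,A_t)=(h,a)$ and subjects with $(H_t,A_t)=(h,g_t(a))$. It leads to the iterated regressions
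\begin{align}
\mu^d_{j-1,j}(H_{j-1},A_{j-1})&=E[Y_j-Y_{j-1}\mid H_{j-1},A_{j-1}],\nonumber\\
\mu^d_{tj}(H_t,A_t)&=E[\mu^d_{t+1,j}(H_{t+1},g_{t+1}(A_{t+1}))\mid H_t,A_t],\qquad t<j-1,\label{eq:rec}
\end{align}
and to the \emph{implied} blips and effect
\begin{equation}\label{eq:implied}
\tilde\gamma_{tk}(h,a)=\sum_{j=t+1}^k\{\mu^d_{tj}(h,a)-\mu^d_{tj}(h,g_t(a))\},
\qquad \tilde\tau_k=-\sum_{t<k}E[\tilde\gamma_{tk}(H_t,A_t)].
\end{equation}
These are the formulas written out for two time points in Section 4.2 of \citet{shahn2025}. With correctly specified working models, they are the probability limits of the estimators as the number of subjects grows. All our results concern these limits. We assume positivity, meaning that given $H_t$ the law of $g_t(A_t)$ is absolutely continuous with respect to that of $A_t$. We also assume that the expectations we write are finite. Both conditions hold automatically in Sections \ref{sec:shift} and \ref{sec:discrete}.

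Our fixed effects model has two unmeasured, time-invariant variables, $\alpha$ for the outcome and $U$ for the treatment. They may be dependent. Covariates are unaffected by treatment, and
\begin{equation}\label{eq:fe}
Y_t(\bar a_{t-1})=f_t(\bar a_{t-1})+\alpha+\epsilon_t .
\end{equation}
Here $f_t$ is nonrandom and includes the period effect. The $\epsilon_t$ are i.i.d., have mean zero, and are independent of $(U,\alpha,\underline Z_0)$. Write $W=(\alpha,\underline Z_0,\underline\epsilon_0)$. With or without intervention, the natural dose at time $t$, given $(U,W)$ and the past, has law
\begin{equation}\label{eq:trt}
\pi_t(\cdot\mid\bar a_{t-1},U),
\end{equation}
where $\bar a_{t-1}$ lists the doses received so far. This model is favorable to difference in differences: effects are homogeneous, and parallel trends holds for every static regime.

Let $\Pi_t(\cdot\mid h)$ be the conditional law of $U$ given $H_t=h$ in the absence of intervention. Define a simulation, with law $Q$, by repeating the following steps for $t=0,1,\ldots$.
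\begin{enumerate}
\item Draw $L_t$ from its observed conditional law given $(H_{t-1},A_{t-1})=(H^+_{t-1},A^+_{t-1})$. Set $H_t^+=(\bar L_t,\bar A^+_{t-1})$.
\item Draw $U_t$ from $\Pi_t(\cdot\mid H_t^+)$.
\item Draw $A_t$ from $\pi_t(\cdot\mid\bar A^+_{t-1},U_t)$. Set $A_t^+=g_t(A_t)$.
\end{enumerate}
Let $\tilde v_{tk}(h,a)$ be the mean of $f_k(\bar A^+_{k-1})$ when the simulation is started from $(H_t^+,A_t^+)=(h,a)$.

\begin{lemma}\label{lem:rep}
Under \eqref{eq:fe} and \eqref{eq:trt}, $\tilde\gamma_{t,t+1}=\gamma_{t,t+1}$, and
\[
\tilde\gamma_{tk}(h,a)=\tilde v_{tk}(h,a)-\tilde v_{tk}(h,g_t(a)),\qquad
\tilde\tau_k=E_Q[f_k(\bar A^+_{k-1})]-E[f_k(\bar A_{k-1})].
\]
If $\alpha$ is constant and $L_t=(Z_t,Y_{t-1})$, the extended g-formula used under exchangeability also returns $\tilde\tau_k$.
\end{lemma}
Appendix \ref{app:lem} gives the proof. The true effect is computed by drawing $U$ once. The implied effect redraws it in every period from a posterior that takes the modified doses at face value.

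For example, let $A_t$ be a patient's opioid dose and let $U$ be the prescriber's habit. After a few reduced doses, the formula concludes that this patient has a cautious prescriber. It then reduces the doses that a cautious prescriber would give. This happens even if the habit affects the outcome only through the dose.

Some conditions below concern the law of $U$ given $W$. They ensure that the adjustment variables cannot reveal $U$. If $H_t=\bar A_{t-1}$, the conditioning on $W$ can be dropped from both statements and proofs.

\section{Shift Policies Under Fixed Effects}\label{sec:shift}
In this section $g_t(a)=a+\delta$ for all $t$, and
\begin{equation}\label{eq:ar}
A_t=\rho A_{t-1}+U+\nu_t,\qquad f_t(\bar a_{t-1})=\theta_t+\beta a_{t-1}.
\end{equation}
We take $A_{-1}=0$, $|\rho|<1$, and $E[U^2]<\infty$. The shocks $\nu_t$ are i.i.d., have mean zero, and are independent of $(U,W)$. The coefficient $\rho$ measures true state dependence.

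Put $X_t=A_t-\rho A_{t-1}=U+\nu_t$. Its counterpart under $Q$ is $X_t^+=A_t^+-\rho A_{t-1}^+=U_t+\nu_t+\delta$, with fresh i.i.d.\ shocks. Define the \emph{implied shift}
\[
d_t=E_Q[X_t^+]-E[X_t]=\delta+E_Q[U_t]-E[U].
\]
By Lemma \ref{lem:rep},
\begin{equation}\label{eq:conv}
\tau_k=\beta\sum_{t<k}\rho^{k-1-t}\delta,\qquad \tilde\tau_k=\beta\sum_{t<k}\rho^{k-1-t}d_t .
\end{equation}
So the implied effect is the true effect of a different policy, one that adds $d_t$ at time $t$.

\subsection{Normal Setting}
We begin with a case that can be solved by hand. Let $\nu_t\sim N(0,\sigma^2)$, $U\sim N(0,\sigma^2/\lambda)$, and $H_t=\bar A_{t-1}$. The posterior mean $\hat U_t$ of $U$ obeys
\[
\hat U_{t+1}=\hat U_t+\frac{X_t^+-\hat U_t}{\lambda+t+1}
\]
under $Q$, and the numerator has conditional mean $\delta$. Hence
\begin{equation}\label{eq:harm}
d_t=\delta\Big(1+\sum_{j=1}^t\frac1{\lambda+j}\Big)=\delta\log t+O(1).
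\end{equation}
The variance of the fixed effect determines when the growth sets in, but not its eventual slope.

When $\rho=0$, a dose affects only the next outcome. The same recursion gives
\[
\gamma_{tk}=0\quad\text{but}\quad\tilde\gamma_{tk}=-\frac{\beta\delta}{\lambda+t+1}\qquad\text{for all }k\ge t+2 .
\]
Each dose is credited with a lasting effect that never fades, and these effects sum to a harmonic series. In particular, MTP parallel trends already fails with two time points when $\beta\delta\neq0$. The second trend contains $\beta$ times the second natural dose, whose mean differs between subjects with $A_0=a$ and $A_0=a+\delta$.

\subsection{General Shocks and Adjustment Sets}
We now allow any adjustment set and drop normality. We assume:
\begin{itemize}
\item[] \textbf{Log-concave shocks.} $\nu_t$ has density $e^{-V}$, where $V:\mathbb R\to\mathbb R$ is convex and $V'$ is Lipschitz.
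\item[] \textbf{Residual heterogeneity.} Given $W$, $U$ has a positive density $p(u\mid W)$ whose logarithm is locally absolutely continuous, and for a constant $C$,
\[
-C(1+u_+)\le\partial_u\log p(u\mid W)\le C(1+u_-),\qquad u_\pm=\max(\pm u,0).
\]
\end{itemize}
The first condition covers normal and logistic shocks. The second holds if $U$ is any function of $W$ plus an independent logistic, Laplace, or Student error, however small. It also holds if $U$ is a bounded function of $W$ plus an independent normal error.

\begin{theorem}[Logarithmic law for shifts]\label{thm:log}
Assume \eqref{eq:ar}, log-concave shocks, and residual heterogeneity. Let $\zeta$ be standard exponential and independent of $\nu_0$.
\begin{enumerate}
\item \textbf{Speed.} The equation
\begin{equation}\label{eq:speed}
E[V'(\nu_0+\delta-c\,\zeta)]=0
\end{equation}
has a unique root $c$. It has the sign of $\delta$, equals $\delta$ for normal shocks, and satisfies $c/\delta\to1$ as $\delta\to0$.
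\item \textbf{Implied shift.} $d_t/\log t\to c$.
\item \textbf{Implied effect.} $\tilde\tau_k/\log k\to\beta c/(1-\rho)$, whereas $\tau_k\to\beta\delta/(1-\rho)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:log}.
\end{proof}

Neither the law of $U$ nor the adjustment set appears in \eqref{eq:speed}. The equation has a simple informal reading. If $U_j\approx c\log j$, then $X_j^+-U_t\approx\nu_j+\delta-c\log(t/j)$. For a uniformly chosen $j<t$, $\log(t/j)$ is nearly standard exponential. So \eqref{eq:speed} says that the current value $U_t$ solves the likelihood equation built from the simulated past.

\subsection{Arbitrary Fixed Effect Distributions}
The next result shows what happens without residual heterogeneity. Let $\mathcal S$ be the support of $U$ and let $s^*=\sup\mathcal S\le\infty$. A \emph{gap} is a bounded connected component of $\mathbb R\setminus\mathcal S$.

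\begin{theorem}[Arbitrary fixed effects]\label{thm:any}
Assume \eqref{eq:ar} with $\nu_t\sim N(0,\sigma^2)$.
\begin{enumerate}
\item \textbf{Small shifts.} For any law of $(U,W)$ and any adjustment set,
\[
\frac{\partial d_t}{\partial\delta}\Big|_{\delta=0}=1+\frac1{\sigma^2}\sum_{j<t}E[\Var(U\mid H_j,A_j)].
\]
\item \textbf{Threshold at $2\delta$.} Let $H_t=\bar A_{t-1}$ and $\delta>0$. If every gap is shorter than $2\delta$, then
\[
d_t\to\delta+s^*-E[U].
\]
If $s^*<\infty$ and some gap is longer than $2\delta$, then $\limsup_t d_t<\delta+s^*-E[U]$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:any}.
\end{proof}

By part 1, making the shift small does not remove the relative bias. When $(U,W)$ is jointly normal and $L_t=(Z_t,Y_{t-1})$, all regressions are affine, so $d_t$ is linear in $\delta$ and part 1 gives it exactly.

Part 2 explains what bounded heterogeneity does. If $\mathcal S$ is a bounded interval, then for every $\delta>0$ the formula eventually gives all subjects the largest fixed effect in the population, and adds $\delta$ on top.

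\section{General Policies Under Fixed Effects}\label{sec:discrete}
Now let the doses lie in a finite set $\mathcal A$, and let $f_t(\bar a_{t-1})=\theta_t+f(a_{t-1})$ for $t\geq1$. The policy leaves the first $m$ doses alone and applies a map $g:\mathcal A\to\mathcal A$ at every $t\ge m$. Write $g^j$ for the $j$-fold iterate of $g$.

\subsection{No State Dependence}
Let $U$ be a probability vector on $\mathcal A$, and let the natural doses be i.i.d.\ draws from $U$. The true effect is then $\tau_k=E[f(g(A_0))-f(A_0)]$ for all $k>m$. Assume that for constants $c_0,b>0$,
\begin{equation}\label{eq:ball}
P\{U\ge(1-s)p\text{ coordinatewise}\mid W\}\ge c_0s^b
\end{equation}
for all probability vectors $p$ and all $s\in(0,1/2]$. This holds if the conditional density of $U$ is bounded away from zero, or if $U$ is Dirichlet and independent of $W$.

\begin{theorem}[Poisson iteration of the policy]\label{thm:pois}
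Assume this model and \eqref{eq:ball}.
\begin{enumerate}
\item \textbf{Implied effect.} Uniformly in $k>m\ge2$,
\[
\tilde\tau_k=E[f(g^{1+N}(A_0))-f(A_0)]+O\Big(\sqrt{\tfrac{\log m}{m}}\Big),
\]
where $N$ is Poisson with mean $\log(k/m)$ and is independent of $A_0$.
\item \textbf{Unbiased policies.} Suppose $g$ has no cycles other than fixed points. Let $m\to\infty$ with $k/m\to r\in(1,\infty)$. Then $\tilde\tau_k-\tau_k\to0$ for every $f$ if and only if $g\circ g=g$.
\item \textbf{Collapse.} Suppose some iterate $g^J$ is constant with value $a^*$. Then for every fixed $m\ge0$, $\tilde\tau_k\to f(a^*)-E[f(A_0)]$ as $k\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:pois}.
\end{proof}

A threshold policy $g(a)=\max(a,a^\circ)$ passes the test in part 2. The policy `step down one level', $g(a)=\max(a-1,0)$ on three or more levels, does not. By part 3, its implied effect converges to the effect of stopping treatment in everyone.

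\subsection{State Dependence}
The collapse persists when each subject's doses follow a Markov chain of their own.

\begin{theorem}[Collapse with state dependence]\label{thm:markov}
Let $U$ be a stochastic matrix on $\mathcal A$, and let $\pi_t(a\mid\bar a_{t-1},U)=U(a_{t-1},a)$ with $a_{-1}$ fixed. Suppose the density of $U$ given $W$, on the set of stochastic matrices, lies between two positive constants. If $g^J\equiv a^*$, then for fixed $m$,
\[
E_Q\big[\#\{t<k:A_t^+\ne a^*\}\big]=O\big((\log k)^{J-1}\big).
\]
Unless $g$ is constant, the true expected number of such periods under the policy grows linearly in $k$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:markov}.
\end{proof}

\section{Partial Identification Under Monotonicity Assumptions}\label{sec:bounds}
The implied effect is still useful as a bound. Return to the general model \eqref{eq:fe}--\eqref{eq:trt}, with real doses and scalar $U$. Suppose the $\pi_t$ have positive densities with respect to a common measure. We adapt the monotone response and monotone selection assumptions of \citet{manski2000} to the treatment process:
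\begin{itemize}
\item[] \textbf{Monotone habit.} $\pi_t(\cdot\mid\bar a_{t-1},u)$ is stochastically nondecreasing in each past dose.
\item[] \textbf{Monotone selection.} For $a'>a$, the ratio $\pi_t(a'\mid\bar a_{t-1},u)/\pi_t(a\mid\bar a_{t-1},u)$ is nondecreasing in $u$.
\end{itemize}
Both hold in \eqref{eq:ar} with $\rho\ge0$ and log-concave shocks. Define the effect of modifying the \emph{observed} doses,
\[
\tau_k^0=E[f_k(g_0(A_0),\ldots,g_{k-1}(A_{k-1}))-f_k(\bar A_{k-1})].
\]
It is identified from one step regressions, since $f_k-f_0=\sum_{j=1}^k\mu^d_{j-1,j}$ (Appendix \ref{app:lem}).

\begin{theorem}[Bounds under fixed effects]\label{thm:bounds}
Assume monotone habit and monotone selection. Let $f_k$ and each $g_t$ be nondecreasing, with $g_t(a)\ge a$.
\begin{enumerate}
\item \textbf{Validity.} For every adjustment set, $\tau_k^0\le\tau_k\le\tilde\tau_k$.
\item \textbf{Sharpness.} Suppose the data come from a model in which $\pi_t$ does not depend on $\bar a_{t-1}$ and $U$ is independent of $W$. Then each bound is attained by a model that satisfies the assumptions and has the same observed law.
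\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:bounds}.
\end{proof}

Dose reductions and decreasing $f_k$ are covered by changes of sign. In the setting of part 2, no test can detect the bias, whatever the sample size or length of follow-up. Part 2 also shows that the logarithmic growth cannot be removed from the bounds. In the normal setting with $\rho=0$, $\beta,\delta>0$, and $U$ independent of $W$, the sharp bounds are $\beta\delta$ and $\beta\delta\log k+O(1)$.

\section{Numerical Illustration}\label{sec:num}
Table \ref{tab} evaluates \eqref{eq:harm} with $\rho=0$. The entries come from the formula and involve no simulation. The fixed effect accounts for a share $1/(1+\lambda)$ of the variance of the dose.

\begin{table}[htbp]
\centering
\caption{Ratio $\tilde\tau_k/\tau_k$ of the implied effect to the true effect in the normal setting.}\label{tab}
\begin{tabular}{cccccc}
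\toprule
Share of dose variance due to $U$ & $k=2$ & $k=5$ & $k=12$ & $k=24$ & $k=60$\\
\midrule
10\% & 1.10 & 1.35 & 1.77 & 2.23 & 2.98\\
20\% & 1.20 & 1.63 & 2.23 & 2.81 & 3.64\\
50\% & 1.50 & 2.28 & 3.10 & 3.78 & 4.68\\
\bottomrule
\end{tabular}
\end{table}

Consider the 20\% opioid dose reduction discussed by \citet{shahn2025}, which shifts the log dose by $\log0.8$. Suppose half the variance of the log dose is between patients. At the twelfth visit, the formula multiplies the geometric mean dose by $0.8^{3.10}\approx0.50$. The analysis would report the effect of halving the dose as the effect of a 20\% cut.

\section{Discussion and Future Work}\label{sec:disc}
Differencing removes a fixed effect from the outcome. A sustained MTP also requires a forecast of future natural doses, and differencing the outcome does not protect that forecast. Our results do not contradict the identification theorems of \citet{shahn2025} or \citet{diaz2023}. They show that an ordinary fixed effect violates the assumptions of those theorems, with an error that can be arbitrarily large relative to the effect.

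Some analyses are safe in our model. Point exposure effects and one step blips are estimated correctly. In the setting of Theorem \ref{thm:pois}, the bias is small if the adjustment set contains a long pre-policy history and the policy is brief in comparison. Otherwise we suggest reporting $\tau_k^0$ beside $\tilde\tau_k$. Their difference is the part of the estimate that relies on reading serial dependence in the doses causally. An analyst who accepts \eqref{eq:ar} can instead estimate $\rho$ by dynamic panel methods \citep{anderson1981} and use the first formula in \eqref{eq:conv}.

Several questions remain open. Theorem \ref{thm:log} uses log-concavity to order the posteriors, and we do not know the speed for heavy-tailed shocks. Theorem \ref{thm:any} leaves out gaps of length exactly $2\delta$. The bounds of Theorem \ref{thm:bounds} need not be sharp when $U$ and $W$ are dependent. Finally, we have not treated heterogeneity that drifts over time, which may produce a different growth rate.

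\appendix
\section{Appendix}
By positivity, the law of $(H_t^+,A_t^+)$ under $Q$ is absolutely continuous with respect to the observed law of $(H_t,A_t)$. Almost sure statements about observed conditional laws therefore apply along the simulation.

\subsection{Proof of Lemma \ref{lem:rep}}\label{app:lem}
\begin{proof}
\textbf{Step 1: One step regressions.}
The law of the doses given $(U,W)$ depends only on $U$, so the $\epsilon_t$ are independent of $(U,\alpha,\underline Z_0,\underline A_0)$. The pair $(H_{j-1},A_{j-1})$ involves no outcome later than $Y_{j-2}$. Hence $\mu^d_{j-1,j}=f_j-f_{j-1}$. Both $\tilde\gamma_{t,t+1}$ and $\gamma_{t,t+1}$ thus equal $f_{t+1}(\bar a_{t-1},a)-f_{t+1}(\bar a_{t-1},g_t(a))$.

\medskip\noindent\textbf{Step 2: Iteration.}
The observed law of $A_t$ given $H_t$ is $\int\pi_t(\cdot\mid\bar A_{t-1},u)\,\Pi_t(du\mid H_t)$. Each step of \eqref{eq:rec} is therefore one round of the simulation, and $\mu^d_{tj}(h,a)$ is the mean of $f_j-f_{j-1}$ for the simulation started at $(h,a)$. Summing over $j=t+1,\ldots,k$ gives $\tilde v_{tk}(h,a)-f_t(\bar a_{t-1})$. The last term does not involve $a$, which proves the formula for $\tilde\gamma_{tk}$.

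Since $E[\tilde v_{tk}(H_t,A_t)]=E[\tilde v_{t+1,k}(H_{t+1},g_{t+1}(A_{t+1}))]$, the sum in \eqref{eq:implied} telescopes to
\[
\tilde\tau_k=E[\tilde v_{0k}(H_0,g_0(A_0))]-E[\tilde v_{k-1,k}(H_{k-1},A_{k-1})]=E_Q[f_k(\bar A^+_{k-1})]-E[f_k(\bar A_{k-1})].
\]

\medskip\noindent\textbf{Step 3: Exchangeability.}
If $\alpha$ is constant, the variables $Y_t-f_t(\bar A_{t-1})$ are i.i.d.\ and independent of the covariates and doses. Conditioning on outcomes then has no effect on the simulation of covariates and doses. The final regression of the extended g-formula is $f_k+\alpha$, so that formula returns the same effect.
\end{proof}

\subsection{Proof of Theorem \ref{thm:log}}\label{app:log}
\begin{proof}
Let $M$ be the Lipschitz constant of $V'$. Being log-concave, $\nu_0$ has all moments.

\medskip\noindent\textbf{Step 1: The speed.}
Let $\Psi(y)=E[V'(\nu_0+y)]$. It is Lipschitz, and $\Psi(0)=\int V'e^{-V}=0$. It is strictly increasing because $V'$ is nondecreasing and nonconstant and $\nu_0$ has full support. So $c\mapsto E[\Psi(\delta-c\zeta)]$ is continuous and strictly decreasing, and it has the sign of $\delta$ at $c=0$. By monotone convergence it is negative for large positive $c$ and positive for large negative $c$. This gives a unique root with the sign of $\delta$.

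For normal shocks $\Psi$ is linear, so $c=\delta$. In general $\Psi'(0)=E[V''(\nu_0)]>0$, and dominated convergence gives $\delta^{-1}E[\Psi(\delta-r\delta\zeta)]\to\Psi'(0)(1-r)$ as $\delta\to0$, for each $r$. Hence $c/\delta\to1$.

\medskip\noindent\textbf{Step 2: Integrability.}
The observed density of $X_j$ given $H_j$ is $\int e^{-V(x-u)}\Pi_j(du\mid H_j)$, and $Q$ translates it by $\delta$. The density of $(H_t^+,A_t^+)$ with respect to the observed law is therefore $\prod_{j\le t}r_j$, where
\begin{equation}\label{eq:ratio}
r_j=E\big[e^{V(\nu_j)-V(\nu_j-\delta)}\mid H_j,A_j\big].
\end{equation}
Convexity gives $V(x)-V(x-\delta)\le\delta V'(x)$. Also $V(x-s)\le V(x)-sV'(x)+Ms^2/2$, which implies $E[e^{sV'(\nu_0)}]\le e^{Ms^2/2}$ for all real $s$. So each $r_j$ has all moments. As $E[X_t^2]<\infty$, H\"older's inequality shows that $X_t^+$, and hence $U_t$, is integrable under $Q$.

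\medskip\noindent\textbf{Step 3: A posterior tail bound.}
Given $(W,\bar X_{t-1})$, the density of $U$ is proportional to $p(u\mid W)\exp\{-\sum_{j<t}V(X_j-u)\}$. The history $H_t$ is a function of $(W,\bar X_{t-1})$ and determines $\bar X_{t-1}$. So $\Pi_t(\cdot\mid H_t^+)$ is a mixture of densities, each with logarithmic derivative at most
\begin{equation}\label{eq:slope}
C(1+u_-)+\sum_{j<t}V'(X_j^+-u).
\end{equation}
Let $\mathcal F_t$ contain everything simulated before $U_t$. Suppose \eqref{eq:slope} is at most $-s<0$ for all $u\ge z$, with $z$ being $\mathcal F_t$-measurable. Then each density $\varphi$ in the mixture satisfies $\varphi(u+y)\le e^{-sy}\varphi(u)$ for $u\ge z$ and $y\ge0$. Integrating over $u$ gives $Q(U_t>z+y\mid\mathcal F_t)\le e^{-sy}$, and so
\begin{equation}\label{eq:tail}
E_Q[(U_t-z-y)_+\mid\mathcal F_t]\le e^{-sy}/s,\qquad y\ge0 .
\end{equation}

\medskip\noindent\textbf{Step 4: A moving barrier.}
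Fix $c'>c$. By Step 1 there are $\eta\in(0,1)$ and $\kappa>0$ with $E[\Psi(\delta+\eta-c'\zeta)]=-3\kappa$. Define
\[
B_t=\max\Big(0,\ \max_{j<t}\{U_j-c'\log(j+1)\}\Big),\qquad b_t=B_t+c'\log(t+1),
\]
so that $B_{t+1}-B_t=(U_t-b_t)_+$. Define also
\[
S_t(y)=\sum_{j<t}V'\Big(\nu_j+\delta-y-c'\log\frac{t+1}{j+1}\Big),\qquad C_t=C\{2+|c'|\log(t+1)\}.
\]
For $j<t$ we have $X_j^+\le B_t+c'\log(j+1)+\nu_j+\delta$. Since $V'$ is nondecreasing and $B_t\ge0$, it follows that for every $y\ge-1$,
\begin{equation}\label{eq:barrier}
\text{the quantity \eqref{eq:slope} is at most } C_t+S_t(y)\text{ for all }u\ge b_t+y .
\end{equation}
The gain is that $S_t$ depends only on the i.i.d.\ shocks.

\medskip\noindent\textbf{Step 5: The barrier is rarely crossed.}
The function $x\mapsto\Psi(\delta+\eta+c'\log x)$ is monotone and integrable on $(0,1)$, with integral $-3\kappa$. Its Riemann sums converge, so $E_Q[S_t(-\eta)]/t\to-3\kappa$. The terms of $S_t(-\eta)$ are independent, and the $j$th differs from its mean by at most $M(|\nu_j|+E|\nu_0|)$. The eighth central moment of $S_t(-\eta)$ is thus $O(t^4)$. By Markov's inequality, the event $G_t=\{S_t(-\eta)\le-2\kappa t\}\in\mathcal F_t$ satisfies $Q(G_t^c)=O(t^{-4})$.

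For large $t$ we have $C_t\le\kappa t$. On $G_t$, \eqref{eq:barrier} and \eqref{eq:tail} with $z=b_t-\eta$ then give
\[
E_Q[B_{t+1}-B_t\mid\mathcal F_t]\le e^{-\kappa\eta t}/(\kappa t).
\]

For $G_t^c$, choose $x^\circ$ with $V'(x^\circ)<0$ and set
\[
y_t=\max_{j<t}|\nu_j|+|\delta|+|c'|\log(t+1)+|x^\circ| .
\]
Then $C_t+S_t(y_t)\le C_t+tV'(x^\circ)\le-1$ for all $t$ beyond a nonrandom time. Now \eqref{eq:barrier} and \eqref{eq:tail} with $z=b_t+y_t$ give $E_Q[B_{t+1}-B_t\mid\mathcal F_t]\le y_t+1$. Since $E_Q[y_t^2]=O(t)$, the Cauchy--Schwarz inequality bounds the contribution of $G_t^c$ by $O(t^{-3/2})$.

The two bounds are summable, and each $B_t$ is integrable by Step 2. Hence $\sup_tE_Q[B_t]<\infty$, and
\[
E_Q[U_t]\le E_Q[B_{t+1}]+c'\log(t+1)=c'\log t+O(1).
\]

\medskip\noindent\textbf{Step 6: Conclusion.}
As $c'>c$ was arbitrary, $\limsup_t E_Q[U_t]/\log t\le c$. Reversing the signs of $U$, the shocks, and $\delta$ preserves the assumptions and replaces $c$ by $-c$. This gives the matching lower limit, so $d_t/\log t\to c$. In particular $|d_t|=O(\log(t+2))$, and part 3 follows from \eqref{eq:conv} by dominated convergence.
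\end{proof}

\subsection{Proof of Theorem \ref{thm:any}}\label{app:any}
\begin{proof}
\textbf{Step 1: Small shifts.}
Formula \eqref{eq:ratio} does not use residual heterogeneity. Here it reads
\[
r_j=E[\exp\{\delta\nu_j/\sigma^2-\delta^2/(2\sigma^2)\}\mid H_j,A_j].
\]
This is differentiable at $\delta=0$ in every $L^p$ with $p<\infty$, with derivative $E[\nu_j\mid H_j,A_j]/\sigma^2$. Since $d_t=E[X_t\prod_{j\le t}r_j]-E[U]$,
\[
\frac{\partial d_t}{\partial\delta}\Big|_{\delta=0}=\frac1{\sigma^2}\sum_{j\le t}E\big[\nu_j\,E[X_t\mid H_j,A_j]\big].
\]
The expectation for $j=t$ is $E[\nu_tX_t]=\sigma^2$. For $j<t$, write $\hat U=E[U\mid H_j,A_j]=E[X_t\mid H_j,A_j]$. Then
\[
E[\nu_j\hat U]=E[\nu_j(\hat U-U)]=E[(X_j-U)(\hat U-U)]=E[(\hat U-U)^2],
\]
because $X_j-\hat U$ is a function of $(H_j,A_j)$. This proves part 1.

\medskip\noindent\textbf{Step 2: A monotone coupling.}
Let $\Pi$ be the law of $U$ and let $x_t=t^{-1}\sum_{j<t}X_j^+$. The posterior at time $t$ is $\Pi_{t,x_t}$, where
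\[
\Pi_{t,x}(du)\propto e^{-t(u-x)^2/(2\sigma^2)}\,\Pi(du).
\]
Let $\xi_t(x)$ be the quantile of $\Pi_{t,x}$ at a level $\omega_t$, where the $\omega_t$ are i.i.d.\ uniform and independent of the shocks. We may take $U_t=\xi_t(x_t)$, with $\xi_0$ not depending on $x$. The family $\Pi_{t,x}$ has monotone likelihood ratio in $x$, so $\xi_t$ is nondecreasing.

Run the process with $\delta=0$ on the same random variables, and mark it with a superscript $0$. By induction, $x_t\ge x_t^0$ and $U_t\ge U_t^0$. That process has the observed law. So $x_t^0$ converges almost surely to a finite limit, and each $U_t^0$ has law $\Pi$. In particular $x_*=\liminf_tx_t>-\infty$.

For fixed $z$, $E[(\xi_t(z)-z)^2]$ is the mean of $(U-z)^2$ under an exponential tilt toward its small values. As $t\to\infty$ it decreases to the essential infimum of $(U-z)^2$:
\begin{equation}\label{eq:laplace}
E[(\xi_t(z)-z)^2]\downarrow\dist(z,\mathcal S)^2 .
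\end{equation}
Thus the $\xi_t(z)$ are independent with bounded variances, and Kolmogorov's strong law applies to them.

\medskip\noindent\textbf{Step 3: Short gaps.}
Let $z$ be rational. On the event $\{x_*>z\}$ we have $U_t\ge\xi_t(z)$ for all large $t$. Also $\xi_t(z)\ge\inf\mathcal S$. Averaging $X_j^+=U_j+\nu_j+\delta$ and using \eqref{eq:laplace}, we find that almost surely on this event
\[
x_*\ge\delta+\max\{z-\dist(z,\mathcal S),\ \inf\mathcal S\}.
\]
If $x_*$ is finite, let $z\uparrow x_*$. This gives $x_*>\inf\mathcal S$ and $\dist(x_*,\mathcal S)\ge\delta$. Every point of a gap shorter than $2\delta$ is at distance less than $\delta$ from $\mathcal S$, so $x_*>s^*$.

Whether or not $x_*$ is finite, it follows that $Q(x_t\le z)\to0$ for each $z\in\mathcal S$. For such $z$, \eqref{eq:laplace} gives $\xi_t(z)\to z$ in $L^2$. Therefore
\[
E_Q[U_t]\ge E_Q[\xi_t(z)\mathbf 1\{x_t>z\}]+E_Q[U_t^0\mathbf 1\{x_t\le z\}]\to z .
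\]
Since $z\in\mathcal S$ is arbitrary and $U_t\le s^*$, we obtain $E_Q[U_t]\to s^*$.

\medskip\noindent\textbf{Step 4: A long gap.}
Let $(s_1,s_2)$ be a gap longer than $2\delta$, and choose $z$ with $s_1+\delta<z<(s_1+s_2)/2$. The unique point of $\mathcal S$ nearest to $z$ is $s_1$. By \eqref{eq:laplace}, $\xi_t(z)\to s_1$ in probability, and hence in $L^1$. The strong law gives
\[
R_t=\sum_{j<t}\{\xi_j(z)+\nu_j+\delta-z\}\to-\infty .
\]
So $\sup_{t\ge1}(R_t-\nu_0)$ is finite almost surely, and it is independent of $\nu_0$. The event $\{R_t\le0\text{ for all }t\ge1\}$ therefore has some probability $p_0>0$. On this event, induction gives $x_t\le z$ and $U_t\le\xi_t(z)$ for all $t\ge1$. Hence $\limsup_tE_Q[U_t]\le p_0s_1+(1-p_0)s^*<s^*$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pois}}\label{app:pois}
\begin{proof}
\textbf{Step 1: The forecast tracks the empirical frequencies.}
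This step is a version of the uniform consistency theorem of \citet{df1990}. Let $t\ge2$, and let $\hat p_t$ be the empirical law of the first $t$ doses in the history. Given these doses and $W$, the law of $U$ has density $e^{-t\KL(\hat p_t,u)}/I_t$ with respect to its law given $W$, where $I_t$ is the normalizing constant.

On $\{u\ge(1-1/t)\hat p_t\}$ we have $t\KL(\hat p_t,u)\le2$. So \eqref{eq:ball} gives $I_t\ge e^{-2}c_0t^{-b}$. The posterior mean of $e^{t\KL(\hat p_t,U)}$ is at most $1/I_t$. By Jensen's inequality, the posterior mean of $\KL(\hat p_t,U)$ is at most $t^{-1}\log(1/I_t)$. Apply Pinsker's inequality $\|u-p\|_1^2\le2\KL(p,u)$ and average over $W$ given $H_t$. This yields nonrandom numbers $e_t$ with
\begin{equation}\label{eq:track}
\|E[U\mid H_t]-\hat p_t\|_1\le e_t=O\big(\sqrt{\log t/t}\big).
\end{equation}

\medskip\noindent\textbf{Step 2: A linear recursion.}
Write laws as row vectors, and let $T_g$ be the stochastic matrix with $(T_gf)(a)=f(g(a))$. Under $Q$, let $p_t$ be the mean of the empirical law of $A_0^+,\ldots,A_{t-1}^+$, and let $q_t$ be the law of the natural dose $A_t$. By \eqref{eq:track}, $\|q_t-p_t\|_1\le e_t$. For $t\ge\max(m,2)$,
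\[
p_{t+1}=\frac{tp_t+q_tT_g}{t+1}=p_t\Big(I+\frac{T_g-I}{t+1}\Big)+\frac{(q_t-p_t)T_g}{t+1}.
\]
Stochastic matrices do not increase the $\ell_1$ norm of a row vector. So for $k>n\ge\max(m,2)$,
\[
\Big\|q_{k-1}-p_n\prod_{j=n+1}^{k-1}\Big(I+\frac{T_g-I}{j}\Big)\Big\|_1\le e_{k-1}+\sum_{t\ge n}\frac{e_t}{t+1}=O\big(\sqrt{\log n/n}\big).
\]

\medskip\noindent\textbf{Step 3: Poisson approximation.}
The matrix product equals $E[T_g^{N'}]$, where $N'$ is a sum of independent Bernoulli$(1/j)$ variables over $n<j<k$. By the inequality of \citet{lecam1960}, the total variation distance from $N'$ to the Poisson law with the same mean is at most $\sum_{j>n}j^{-2}\le1/n$. That mean is within $1/n$ of $\log(k/n)$. The distance between two Poisson laws is at most the difference of their means. Hence
\begin{equation}\label{eq:pois}
E_Q[f(A_{k-1}^+)]=q_{k-1}T_gf=p_nE[T_g^{1+N_{n,k}}]f+O\big(\sqrt{\log n/n}\big),
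\end{equation}
where $N_{n,k}$ is Poisson with mean $\log(k/n)$.

\medskip\noindent\textbf{Step 4: Conclusion.}
The first $m$ doses are unmodified, so $p_m$ is the law of $A_0$. Taking $n=m$ in \eqref{eq:pois} and applying Lemma \ref{lem:rep} proves part 1.

If $g\circ g=g$, then $g^{1+N}=g$ and the bias vanishes. Otherwise let $f$ be the indicator of the fixed points of $g$. Then $f(g^{1+j}(a))\ge f(g(a))$ for all $a$ and $j$. For some $a$, $g(a)$ is not a fixed point, and the inequality is strict for large $j$ because $g$ has no other cycles. Every dose has positive probability by \eqref{eq:ball}. So the limiting bias is positive, which proves part 2.

For part 3, take $n=\lfloor\sqrt k\rfloor$ in \eqref{eq:pois}. Then $N_{n,k}\to\infty$ in probability, and $T_g^jf\equiv f(a^*)$ for all $j\ge J$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:markov}}\label{app:markov}
\begin{proof}
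Let $D=|\mathcal A|$, and let $\Lambda$ be the ratio of the upper to the lower density bound. Given the doses and $W$, the posterior of $U$ is at most $\Lambda$ times the posterior under the uniform prior. The latter has independent Dirichlet rows. Suppose the last dose is $a$, and the history contains $i$ completed transitions out of $a$, of which $i'$ ended in a set $F$. Then the conditional probability that the next dose lies in $F$ is at most $\Lambda(i'+D)/(i+D)$. The bound survives averaging over $W$ given $H_t$.

Under $Q$, consider the first $n$ transitions of the received doses out of $a$, or all of them if there are fewer. Let $R_j(a,n)$ count those that end outside $g^j(\mathcal A)$. Then $R_1(a,n)\le m$. At a time $t\ge m$, the received dose can fall outside $g^{j+1}(\mathcal A)$ only if the natural dose falls outside $g^j(\mathcal A)$. Conditioning at each successive visit to $a$ gives
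\[
E_Q[R_{j+1}(a,n)]\le m+\Lambda\sum_{i=0}^{n-1}\frac{E_Q[R_j(a,i)]+D}{i+D}.
\]
By induction on $j$, $E_Q[R_j(a,n)]=O((\log n)^{j-1})$. The count in the theorem is at most $\sum_aR_J(a,k)$, which proves the first claim.

If $g$ is not constant, some natural dose is mapped to a value other than $a^*$. In every period, that dose has true probability at least $E[\min_{a,a'}U(a,a')]>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bounds}}\label{app:bounds}
\begin{proof}
\textbf{Step 1: Lower bound.}
Given $U$, generate the observed doses $A_t$ and the natural doses $A_t(g)$ under the policy as quantiles of $\pi_t$ at the same uniform levels. Monotone habit and induction give $A_t(g)\ge A_t$, and so $g_t(A_t(g))\ge g_t(A_t)\ge A_t$. Since $f_k$ is nondecreasing, $\tau_k\ge\tau_k^0$.

\medskip\noindent\textbf{Step 2: Upper bound.}
Set $v_{k-1}(\bar a_{k-1},u)=f_k(\bar a_{k-1})$ and
\[
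v_{t-1}(\bar a_{t-1},u)=\int v_t(\bar a_{t-1},g_t(a),u)\,\pi_t(da\mid\bar a_{t-1},u).
\]
Then $E[v_{-1}(U)]$ is the true mean of $f_k$ under the policy. Monotone selection implies that $\pi_t$ is stochastically nondecreasing in $u$. By backward induction, each $v_t$ is nondecreasing in all its arguments.

We claim that $E[v_t(\bar A_t,U)\mid H_t,A_t]\le\tilde v_{tk}(H_t,A_t)$. Equality holds at $t=k-1$. Suppose the claim holds at $t$. The law of $U$ given $H_t$ and $A_t=a$ is proportional to $\pi_t(a\mid\bar A_{t-1},u)\,\Pi_t(du\mid H_t)$. By monotone selection it is stochastically nondecreasing in $a$. Since $g_t(a)\ge a$,
\begin{align*}
E[v_t(\bar A_{t-1},g_t(a),U)\mid H_t,A_t=a]&\le E[v_t(\bar A_{t-1},g_t(a),U)\mid H_t,A_t=g_t(a)]\\
&\le\tilde v_{tk}(H_t,g_t(a)).
\end{align*}
Put $a=A_t$ and take expectations given $(H_{t-1},A_{t-1})$. This is the claim at $t-1$. At $t=0$ the same step gives $E[v_{-1}(U)]\le E_Q[f_k(\bar A^+_{k-1})]$. By Lemma \ref{lem:rep}, $\tau_k\le\tilde\tau_k$.

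\medskip\noindent\textbf{Step 3: Sharpness.}
In the given model natural doses do not respond to earlier doses, so $\tau_k=\tau_k^0$.

For a second model, keep $W$ and the $f_t$, let the fixed effect in the treatment be constant, and use the structural kernels
\[
\pi_t'(\cdot\mid\bar a_{t-1})=\int\pi_t(\cdot\mid u)\,P(U\in du\mid\bar A_{t-1}=\bar a_{t-1}).
\]
The doses have the same law in both models and are independent of $W$ in both, so the observed laws agree. Monotone selection holds trivially in the second model. Monotone habit holds because the posterior is stochastically nondecreasing in each past dose and $\pi_t(\cdot\mid u)$ is stochastically nondecreasing in $u$. In the second model the doses under the policy have exactly their law under $Q$, so its true effect is $\tilde\tau_k$.
\end{proof}

\end{document}
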